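# A Short Proof of Two Stability and Performance Theorems for Adaptation Algorithms With Time-Invariant Gains

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ahlén, Lindbom and Sternad obtained mean square stability conditions and steady-state tracking errors for algorithms that filter the instantaneous gradient by a time-invariant filter. Their two main theorems assume scalar measurements, stable learning filters and stationary lag errors. One concerns independent circular Gaussian regression vectors. The other concerns finite impulse response (FIR) models with learning filters proportional to the identity, under two decorrelation hypotheses. Its inputs have the second- and fourth-order moments of an independent sequence and are circular, or real with at most two taps. Both theorems are here derived from one elementary fact: centered pairwise products of independent variables are orthogonal. No fourth-moment expansion is needed, and stability is decided by a geometric series. The stability conditions are sufficient, and they are necessary whenever the noise or the steady-state one-step lag error is nonzero.**

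***Index Terms*—Adaptive filtering, least mean squares method, mean square stability, tracking.**

## I. INTRODUCTION

Let a vector $h_t\in\mathbb C^M$ of time-varying parameters be observed through the scalar regression

$$y_t=\varphi_t^*h_t+v_t, \tag{1}$$

where $\varphi_t$ is known and $v_t$ is noise. Ahlén, Lindbom and Sternad [1] analyze the estimators

$$\varepsilon_t=y_t-\varphi_t^*\hat h_{t|t-1},\qquad \hat h_{t+k|t}=\mathcal M_k(q^{-1})\,\varphi_t\varepsilon_t. \tag{2}$$

Here, $\mathcal M_k$ is a causal rational matrix in the backward shift $q^{-1}$, and the horizon $k$ is any integer. The least mean squares (LMS) algorithm has $\mathcal M_1=\mu I/(1-q^{-1})$.

The main results of [1] are its Theorem 2, on Gaussian regressors, and its Theorem 3, on FIR models. Their proofs split the tracking error into three parts. In the Gaussian case, whiteness and two cross-correlations are checked separately [1, App. B], and a fourth-moment formula is quoted. In the FIR case, a four-term moment expansion is evaluated entry by entry, for complex and for real data [1, App. E]. A trace recursion is then derived for each case [1, Apps. C and F].

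Earlier LMS analyses include those of Horowitz and Senne [2] for circular Gaussian data and of Gardner [3] on the role of the kurtosis. Stability tests for loops with white multiplicative noise go back at least to Willems and Blankenship [4]. Bamieh and Filo [5] give an input–output treatment, but their exogenous signals are white, which the lag error here need not be.

Scalar convolution equations for the mean square error also occur in work on stochastic gradient descent with momentum or memory [6]–[8]. Positivity of the kernel is used there, as it is below, to locate the stability boundary. Those analyses propagate the second moments of a state vector, for a fixed parameter and scalar gains. For normalized momentum LMS with much more general regressors, [9] gives tracking bounds rather than exact expressions.

The present proof leaves the gradient noise undivided and obtains its second moments from the orthogonality statement in Section II-D.

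- For Gaussian regressors (Section III-A), the whitened gradient noise is a matrix with *orthonormal random entries* acting on a vector that is independent of it. This observation replaces both [1, App. B] and the Gaussian moment formula.
- For FIR models (Section III-B), the fluctuation of $\varphi_t\varphi_t^*$ is a *window sliding over one array* of orthogonal products. A comparison of indices replaces [1, App. E].

Pythagoras' theorem and a geometric series then finish both proofs. The learning filter representation and the performance formulas are due to [1]. The two lemmas used here are classical, and treating gradient noise as a martingale difference is standard. The contribution is the shorter, common derivation, in which no result of [1] is assumed.¹

¹ The displayed equations were missing from the available copy of [1]. Its statements were reconstructed from the surrounding text and proofs, and from recollection of the same authors' related work. They are given in full below.

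## II. PRELIMINARIES

*Notation:* An asterisk denotes conjugate transposition, and $|\cdot|$ is the Euclidean norm. Random scalars or vectors $x,y$ are *orthogonal* if $E\,x^*y=0$. A causal filter is *stable* if its impulse response is absolutely summable. For the rational filters that occur here, this means that all poles lie in $|z|<1$. A process $x_t$ is *asymptotically stationary* if $E\,x_t$ and $E\,x_{t+\tau}x_t^*$ converge as $t\to\infty$, for every $\tau\ge0$.

### A. Basic Assumptions

*Assumption 1:* The processes $\{h_t\}$, $\{v_t\}$ and $\{\varphi_t\}$ are mutually independent, and $E|h_t|^2<\infty$. The noise is stationary, possibly colored, with zero mean and variance $\sigma_v^2<\infty$. The regressors are stationary with zero mean and finite fourth moments, and $R=E\,\varphi_t\varphi_t^*$ is nonsingular.

The filters in (2) start from rest at $t=0$. For other initial states, see Remark 2.

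### B. Learning Filter

Put $f_t=\varphi_t\varepsilon_t+R\hat h_{t|t-1}$. By (2), $f_t=(I+q^{-1}R\mathcal M_1)\varphi_t\varepsilon_t$. Hence $\hat h_{t+k|t}=\mathcal L_kf_t$, with the *learning filter*

$$\mathcal L_k=\mathcal M_k(I+q^{-1}R\mathcal M_1)^{-1}=\sum_{i\ge0}L_i^kq^{-i}. \tag{3}$$

Write $\tilde h_{t+k|t}=h_{t+k}-\hat h_{t+k|t}$ and $e_t=\tilde h_{t|t-1}$, and let

$$Z_t=\varphi_t\varphi_t^*-R,\qquad w_t=Z_te_t,\qquad \eta_t=w_t+\varphi_tv_t. \tag{4}$$

In the terminology of [1], $w_t$ is the *feedback noise* and $\eta_t$ is the *gradient noise*. Since $\varepsilon_t=\varphi_t^*e_t+v_t$, we have $f_t=Rh_t+\eta_t$.

### C. Tracking Error

It follows that

$$\tilde h_{t+k|t}=\lambda_t^k-\sum_{i=0}^tL_i^k\eta_{t-i},\qquad \lambda_t^k=h_{t+k}-\sum_{i=0}^tL_i^kRh_{t-i}. \tag{5}$$

With empty sums, (5) also holds at $t=-1$. The *lag error* $\lambda_t^k$ depends on $\{h_t\}$ only. Both theorems of [1] make the following hypothesis.

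*Assumption 2:* For horizon 1 and for the horizon $k$ of interest, the learning filter is stable. Apart from a start-up transient that vanishes in mean square, the corresponding lag errors are stationary, with zero mean and finite covariance matrices $V_h^1$ and $V_h^k$.

The parameters themselves need not be stationary. The limiting second-moment matrices of $\tilde h_{t+k|t}$, $\mathcal L_k\varphi_tv_t$ and $\mathcal L_kw_t$ are denoted by $P_k$, $V_{\varphi v}^k$ and $V_{Z\tilde h}^k$, respectively. The loop is called *excited* if

$$\sigma_v^2+\operatorname{tr}V_h^1>0. \tag{6}$$

*Remark 1:* Condition (6) is used only to prove necessity of the stability conditions. Some such condition is implicit in [1], because $h_t\equiv0$ and $v_t\equiv0$ give zero error for every gain.

*Remark 2:* A deterministic initial state of the learning filter adds a decaying term to $\lambda_t^k$. The proof of Theorem 1 is unaffected. So is that of Theorem 2, provided that $w_t$ is also taken to be orthogonal to this term in Approximation 2.

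### D. Two Elementary Lemmas

The first lemma is the orthogonality behind the variance of a quadratic form; compare Hoeffding [10].

*Lemma 1:* Let $g_a$ be independent and identically distributed (i.i.d.) scalars with $E\,g_a=0$, $E|g_a|^2=1$ and $E|g_a|^4=\kappa<\infty$. Put $\xi_{ab}=g_a\bar g_b-\delta_{ab}$.

1. Each $\xi_{ab}$ has zero mean. Its variance is $\kappa-1$ if $a=b$, and 1 otherwise.
2. If the sets $\{a,b\}$ and $\{c,d\}$ differ, then $\xi_{ab}$ and $\xi_{cd}$ are orthogonal.
3. If $E\,g_a^2=0$, then $\xi_{ab}$ and $\xi_{ba}$ are also orthogonal for $a\ne b$.

*Proof:* Part 1 is immediate. In part 2, some index belongs to only one of the sets. Averaging over the variable with that index annihilates one factor and leaves the other unchanged. In part 3, $E\,\xi_{ab}\bar\xi_{ba}=E\,g_a^2\,E\,\bar g_b^2=0$. ∎

The second lemma is the simplest part of renewal theory [11, Ch. XIII].

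*Lemma 2:* Let $\alpha_i\ge0$ and $\rho=\sum_{i\ge0}\alpha_i<\infty$. The filter

$$\mathcal G(q^{-1})=\frac1{1-\sum_{i\ge0}\alpha_iq^{-i-1}} \tag{7}$$

is stable if and only if $\rho<1$. Suppose further that, for $t\ge0$,

$$x_t=\beta_t+\sum_{i=0}^{t-1}\alpha_ix_{t-1-i},\qquad 0\le\beta_t\to\beta<\infty. \tag{8}$$

If $\rho<1$, then $x_t\to\beta/(1-\rho)$. If $\rho\ge1$ and $\beta>0$, then $x_t\to\infty$.

*Proof:* The power series $\mathcal G=\sum_{n\ge0}(\sum_i\alpha_iq^{-i-1})^n$ has coefficients $\gamma_j\ge0$ with $\sum_j\gamma_j=\sum_n\rho^n$. This proves the first claim. Since $x_t=\sum_{j=0}^t\gamma_j\beta_{t-j}$, the two limits follow by dominated convergence and by Fatou's lemma, respectively. ∎

## III. TIME-VARYING FEEDBACK

### A. Independent Gaussian Regression Vectors

*Assumption 3:* The $\varphi_t$ are mutually independent circular complex Gaussian vectors.

Define

$$\alpha_i=\operatorname{tr}(RL_i^1RL_i^{1*}),\qquad S_k=\sum_{i\ge0}L_i^kRL_i^{k*}. \tag{9}$$

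Each $\alpha_i$ is nonnegative, being the squared Frobenius norm of $R^{1/2}L_i^1R^{1/2}$.

*Theorem 1 (Theorem 2 of [1]):* Under Assumptions 1–3, the filter $\mathcal G$ given by (7) and (9) is stable if and only if $\rho=\operatorname{tr}(RS_1)<1$.

a) If $\mathcal G$ is stable, then $e_t$, $\tilde h_{t+k|t}$ and $w_t$ have bounded covariance matrices and are asymptotically stationary, and

$$P_k=V_h^k+JS_k,\qquad J=\frac{\sigma_v^2+\operatorname{tr}(RV_h^1)}{1-\rho}. \tag{10}$$

In the form used in [1], $P_k=V_h^k+V_{\varphi v}^k+V_{Z\tilde h}^k$, where

$$V_{\varphi v}^k=\sigma_v^2S_k,\qquad V_{Z\tilde h}^k=\mathcal G(1)\operatorname{tr}\!\big[R(V_h^1+V_{\varphi v}^1)\big]S_k. \tag{11}$$

b) If $\mathcal G$ is not stable and (6) holds, then $E|e_t|^2$ and $E|w_t|^2$ tend to infinity. So does $E|\tilde h_{t+k|t}|^2$, unless $\mathcal L_k=0$.

*Proof:* See Appendix A.

*Remark 3:* The Toeplitz structure of $R$ assumed in [1] is not needed. The Nyquist test suggested there reduces to the single inequality $\rho<1$. By (10), the only effect of the time-varying loop on $P_k$ is to replace $\sigma_v^2$ by $J$.

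### B. FIR Systems With White Inputs

Now let $\varphi_t^*=(u_t,\dots,u_{t-M+1})$.

*Assumption 4:* The input is stationary, with zero mean, variance $\sigma_u^2$ and kurtosis $\kappa_u=E|u_t|^4/\sigma_u^4$. The moments $E\,u_a\bar u_b$ and $E\,u_a\bar u_bu_c\bar u_d$ equal those of an i.i.d. sequence with the same marginal distribution. Either $E\,u_t^2=0$, as for circular data, and $M$ is arbitrary, or $u_t$ is real and $M\le2$. The learning filters have coefficients $L_i^k=\ell_i^kI$ with scalar $\ell_i^k$.

The moment condition is the one used for white inputs in [1, (E.3)]. Example 2 shows that uncorrelatedness alone would not suffice.

The FIR theorem of [1] is conditional on two relations, which keep their original names here. They are hypotheses of the theorem and are not claimed to hold in general.

*Approximation 1:* For all $s,t\ge0$,

$$\operatorname{tr}E[Z_s^*Z_te_te_s^*]=\operatorname{tr}\big(E[Z_s^*Z_t]\,E[e_te_s^*]\big). \tag{12}$$

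*Approximation 2:* For all $t\ge0$ and all $s$, $E\,w_th_s^*=0$ and $E\,w_t(\varphi_sv_s)^*=0$.

In this subsection, $\operatorname{tr}P_k$ stands for $\lim_tE|\tilde h_{t+k|t}|^2$, and similarly for the other traces. Put

$$m=\kappa_u+M-2,\qquad \nu=M\frac{\sigma_v^2}{\sigma_u^2},\qquad \Sigma_k=\sigma_u^4\sum_{i\ge0}|\ell_i^k|^2,\qquad \alpha_i=m\sigma_u^4|\ell_i^1|^2. \tag{13}$$

Since $\kappa_u\ge1$, we have $m\ge0$.

*Theorem 2 (Theorem 3 of [1]):* Let Assumptions 1, 2 and 4 and Approximations 1 and 2 hold. The filter $\mathcal G$ given by (7) and (13) is stable if and only if $m\Sigma_1<1$.

a) If $\mathcal G$ is stable, the mean square parameter error converges to

$$\operatorname{tr}P_k=\operatorname{tr}V_h^k+\nu\Sigma_k+m\Sigma_k\operatorname{tr}P_1, \tag{14}$$

where

$$\operatorname{tr}P_1=\frac{\operatorname{tr}V_h^1+\nu\Sigma_1}{1-m\Sigma_1}. \tag{15}$$

The last two terms of (14) are $\operatorname{tr}V_{\varphi v}^k$ and $\operatorname{tr}V_{Z\tilde h}^k$.

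b) If $\mathcal G$ is not stable and (6) holds, then $E|e_t|^2$ tends to infinity. So does $E|\tilde h_{t+k|t}|^2$, unless $\mathcal L_k=0$.

*Proof:* See Appendix B.

### C. Illustration of Theorems 1 and 2

*Example 1—LMS Stability:* For LMS, (3) gives $L_i^1=\mu(I-\mu R)^i$. This filter is stable when $0<\mu r_j<2$ for all eigenvalues $r_j$ of $R$. Under their respective hypotheses, the two theorems give the conditions

$$\sum_{j=1}^M\frac{\mu r_j}{2-\mu r_j}<1\qquad\text{and}\qquad \mu\sigma_u^2<\frac2{\kappa_u+M-1},$$

which are familiar from LMS theory; compare [2], [3].

*Example 2—Inputs That Are Only Uncorrelated:* Let $M=1$ and $u_t=As_t$. The $s_t$ are independent fair signs, and $A\ge0$ is independent of them, with $A^2$ equal to 0 or 2 with equal probability. This input is stationary and uncorrelated, with $\sigma_u^2=m=1$. However, $Z_t=A^2-1=\pm1$ is constant in time.

Take $\mathcal M_1=0$ and $\mathcal M_0=\mathcal L_0=1+q^{-1}$. Let $h_t$ be stationary with zero mean, unit variance and lag-one correlation $1/2$. Then $e_t=h_t$, so both approximations hold exactly. The feedback noise contributes $E|h_t+h_{t-1}|^2=3$ to $\operatorname{tr}P_0$, whereas the last term of (14) equals 2. Thus the fourth-moment condition in Assumption 4 cannot be omitted.

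## IV. CONCLUDING REMARKS

Lemma 1 explains the form of both theorems. For circular Gaussian data, $\kappa=2$, so diagonal and off-diagonal products have the same variance. The gradient noise covariance is then a multiple of $R$, which is why one scalar equation suffices for arbitrary matrix gains.

For FIR models, $m=(\kappa_u-1)+(M-1)$ is the total variance of one column of the window. Real data are restricted to $M\le2$ because a third tap allows a product and its mirror image to occupy the same row of two different windows.

The FIR result remains conditional on Approximations 1 and 2, as it is in [1]. The error made when they fail is not estimated here.

## APPENDIX A
## PROOF OF THEOREM 1

The vector $g=R^{-1/2}\varphi_t$ has i.i.d. standard circular Gaussian entries, so $E\,g_a^2=0$ and $\kappa=2$. By (4),

$$\eta_t=R^{1/2}Xz,\qquad X=\big[\,gg^*-I\ \ \ g\,\big],\qquad z=\begin{bmatrix}R^{1/2}e_t\\ v_t\end{bmatrix}. \tag{A.1}$$

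The entries of the $M\times(M+1)$ matrix $X$ have zero mean and are orthonormal. Within the first block, this is Lemma 1. Within the second, it is $E\,gg^*=I$. Between the blocks, it follows from the symmetry $g\mapsto-g$. Hence, for any fixed $z$, the vector $Xz$ has zero mean and covariance matrix $|z|^2I$.

Let $\mathcal F_t$ be generated by the entire processes $h$ and $v$, together with $\varphi_s$ for $s<t$. The vector $z$ in (A.1) is $\mathcal F_t$-measurable, and $X$ is independent of $\mathcal F_t$. Therefore

$$E[\eta_t\mid\mathcal F_t]=0,\qquad E\,\eta_t\eta_t^*=J_tR,\qquad J_t=E|z|^2=\sigma_v^2+E\,e_t^*Re_t. \tag{A.2}$$

All second moments are finite, by induction from $e_0=h_0$ using (A.2) and (5).

Every lag error and every $\eta_s$ with $s<t$ is $\mathcal F_t$-measurable, and is thus uncorrelated with $\eta_t$. For $\tau\ge0$, (5) now gives

$$E\,\tilde h_{t+\tau+k|t+\tau}\tilde h_{t+k|t}^*=E\,\lambda_{t+\tau}^k\lambda_t^{k*}+\sum_{i=0}^tJ_{t-i}\,L_{i+\tau}^kRL_i^{k*}. \tag{A.3}$$

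Take $k=1$ and $\tau=0$ at time $t-1$, multiply by $R$, take the trace and add $\sigma_v^2$. The result is (8) for $x_t=J_t$, with $\alpha_i$ from (9) and

$$\beta_t=\sigma_v^2+E\,\lambda_{t-1}^{1*}R\lambda_{t-1}^1\ \longrightarrow\ \sigma_v^2+\operatorname{tr}(RV_h^1).$$

By Lemma 2, $\mathcal G$ is stable exactly when $\rho<1$. In that case $J_t\to J$, and otherwise $J_t\to\infty$ under (6).

Setting either block of $z$ to zero in (A.1) shows in the same way that $w_t$ and $\varphi_tv_t$ are white with zero mean, and that

$$E\,w_tw_t^*=(J_t-\sigma_v^2)R,\qquad E\,(\varphi_tv_t)(\varphi_tv_t)^*=\sigma_v^2R. \tag{A.4}$$

a) If $J_t\to J$, then (A.4) converges, and (A.3) converges for every $\tau$ by dominated convergence. Also, $E\,\tilde h_{t+k|t}=E\,\lambda_t^k\to0$. This proves boundedness, asymptotic stationarity and, with $\tau=0$, formula (10). Filtering the two white sequences by $\mathcal L_k$ gives $V_{\varphi v}^k=\sigma_v^2S_k$ and $V_{Z\tilde h}^k=(J-\sigma_v^2)S_k$. These are (11), since

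$$J-\sigma_v^2=\frac{\operatorname{tr}(RV_h^1)+\rho\sigma_v^2}{1-\rho}=\mathcal G(1)\operatorname{tr}\!\big[R(V_h^1+\sigma_v^2S_1)\big].$$

b) If $J_t\to\infty$, then $E|e_t|^2\to\infty$ by (A.2), and $E|w_t|^2\to\infty$ by (A.4). At $\tau=0$, all terms of (A.3) are positive semidefinite, so its trace tends to infinity if some $L_i^k\ne0$. ∎

## APPENDIX B
## PROOF OF THEOREM 2

Put $g_a=\bar u_a/\sigma_u$. The conclusions of Lemma 1 involve only the moments fixed by Assumption 4, so they hold for these variables. For $0\le i,j<M$, we have $(Z_t)_{ij}=\sigma_u^2\xi_{t-i,t-j}$, and hence

$$\big(E\,Z_s^*Z_t\big)_{ij}=\sigma_u^4\sum_{l=0}^{M-1}E\,\bar\xi_{s-l,s-i}\,\xi_{t-l,t-j}.$$

By Lemma 1, a term vanishes unless its two index pairs are equal or, for real data, reversed.

- Equal pairs require $s=t$ and $i=j$.
- Reversed pairs require $j-l=t-s=l-i$, so that $j-i=2(t-s)$. For $M\le2$ we have $|j-i|\le1$, which again forces $s=t$ and $i=j$.

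When $s=t$ and $i=j$, one term equals $\kappa_u-1$ and the other $M-1$ terms equal 1. Thus $E\,Z_s^*Z_t=\delta_{st}\,m\sigma_u^4I$. Approximation 1 and Assumption 1, respectively, give

$$E\,w_s^*w_t=\delta_{st}\,m\sigma_u^4E|e_t|^2,\qquad E\,(\varphi_sv_s)^*\varphi_tv_t=E[\bar v_sv_t]\,E[\varphi_s^*\varphi_t]=\delta_{st}\,\sigma_u^4\nu. \tag{B.1}$$

As in Appendix A, all second moments are finite by induction.

By (B.1) and Approximation 2, the $\eta_t$ are mutually orthogonal, with

$$E|\eta_t|^2=\sigma_u^4N_t,\qquad N_t=\nu+mE|e_t|^2.$$

By Approximation 2 and Assumption 1, they are also orthogonal to every $h_s$, and hence to the lag errors. Since the filter coefficients are scalars, Pythagoras' theorem applied to (5) yields

$$E|\tilde h_{t+k|t}|^2=E|\lambda_t^k|^2+\sigma_u^4\sum_{i=0}^t|\ell_i^k|^2N_{t-i}. \tag{B.2}$$

Take $k=1$ at time $t-1$, multiply by $m$ and add $\nu$. The result is (8) for $x_t=N_t$, with $\alpha_i$ from (13), $\rho=m\Sigma_1$ and

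$$\beta_t=\nu+mE|\lambda_{t-1}^1|^2\ \longrightarrow\ \nu+m\operatorname{tr}V_h^1.$$

By Lemma 2, $\mathcal G$ is stable exactly when $m\Sigma_1<1$.

a) If $m\Sigma_1<1$, then $N_t$ has a finite limit $N$. Dominated convergence in (B.2) gives $\operatorname{tr}P_k=\operatorname{tr}V_h^k+N\Sigma_k$, and the definition of $N_t$ gives $N=\nu+m\operatorname{tr}P_1$. This is (14), and solving it for $k=1$ gives (15). The two noise contributions are identified by filtering the two orthogonal sequences in (B.1) separately.

b) If $m\Sigma_1\ge1$, then $m>0$, so (6) gives $\beta>0$. Lemma 2 yields $N_t\to\infty$, and hence $E|e_t|^2\to\infty$. By (B.2), the $k$-step mean square error also tends to infinity if some $\ell_i^k\ne0$. ∎
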